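\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Velocity integration beyond the averaging limit\\ in a phase model of multilayer neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how slow a velocity can be integrated by $N$ coupled bump attractor layers, each with its own random spatial heterogeneity. Our main setting is the noise-free phase model that governs a multilayer neural field when interlaminar coupling is weak and excitatory and heterogeneity is weak and fine-grained. The heterogeneities are independent, identically distributed, translation invariant in law, and of bounded slope. The coupling is chosen without knowledge of them, and the input is constant. Averaging over layers suggests that bumps are pinned on an interval of inputs of width $N^{-1/2}$. We prove that no architecture obeying detailed balance does better in expectation, whatever its graph and coupling strengths. A directed loop does better. If its coupling $K$ exceeds the slope bound, the width of its pinning interval is asymptotically exponential with mean $2\pi K/N$, regardless of the amplitude and shape of the heterogeneity. For any prescribed relative error, a loop with large enough fixed $K$ and one calibrated input offset integrates all velocities above a threshold of mean $O(1/N)$. No architecture improves on this order. For the unreduced field with Heaviside firing rate and cosine kernels, we prove the $1/N$ bound on the inputs that admit coherent stationary bumps in a directed loop, at fixed coupling and fixed small heterogeneity.
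\end{abstract}

\section{Introduction}

Circuits for spatial memory are thought to store a position as the location of a bump of neural activity, and to update it by moving the bump in proportion to a velocity signal \cite{zhang,burak}. This mechanism relies on a translation symmetry that real synapses do not have. Heterogeneous connectivity gives the bump preferred locations. These can protect a stored position against noise \cite{ked}, but they also trap the bump when the velocity signal is weak. The network then has a \emph{dead zone}, an interval of inputs that produce no sustained motion.

Two kinds of remedy have been studied extensively. The first is to tune the network, through homeostasis \cite{renart}, learning \cite{darshan}, or a special choice of parameters \cite{noorman}. The second is to make the network large, so that independent imperfections average out. Averaging requires no knowledge of the imperfections, but it is slow: perturbation theory gives a residual drift that falls as the inverse square root of network size \cite{zhang,itskov,seeholzer}.

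Poll and Kilpatrick \cite{pk} asked how the wiring between the layers of a distributed memory network affects this problem. They considered feedforward networks, symmetric networks, stars, and directed loops. For weak heterogeneity they reduced the dynamics to one equation for a common bump position, driven by a weighted average of the heterogeneities of the layers. They identified a tradeoff between stable storage and accurate integration, and left its exploration open. In their reduction the architecture enters only through the averaging weights. It therefore predicts that $N$ independently heterogeneous layers of equal influence have a dead zone of order $N^{-1/2}$, however they are wired.

We determine the best order that any architecture can achieve, in a noise-free phase model that retains one position per layer. We assume constant input, excitatory coupling chosen independently of the heterogeneities, and independent, identically distributed, statistically translation invariant heterogeneities of bounded slope. The answer is $N^{-1/2}$ among architectures with detailed balance, which include all symmetric ones, and $N^{-1}$ among all architectures. The faster rate is attained by a directed loop of fixed coupling strength, in which each layer listens to just one other layer. The loop needs one scalar calibration, a tonic input that cancels its drift at rest, and we show that no architecture can beat $N^{-1/2}$ without it. To our knowledge, neither the lower bounds for arbitrary architectures nor an improvement on the square root law without tuning of weights was previously available.

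The phase model is a nonreciprocal version of a standard model of pinned charge density waves \cite{fl,fisher,cao}, and we borrow from that literature. We use the no-passing rule \cite{middleton}, statistical tilt symmetry \cite{schulz}, and Larkin's replacement of pinning forces by constants \cite{larkin}. We turn the last of these into an exact inequality by a one-site-at-a-time comparison, in the spirit of McDiarmid's argument for percolation \cite{mcdiarmid}. Convective couplings also arise in the renormalization theory of sliding media \cite{bf,gld}, where it is familiar to read the direction of convection as a time variable. Our exponential law is analogous to Poisson level statistics in one-dimensional disordered systems, and its proof uses a relative phase as in that theory \cite{molchanov,ks}.

Section \ref{sec:model} introduces the models and states the main theorem. Section \ref{sec:general} bounds the dead zone of an arbitrary architecture. In Section \ref{sec:loop} we estimate the whole velocity response of the directed loop and find the limiting law of its dead zone. We also show that its resting states keep a linear decay rate that does not vanish as the dead zone closes. Section \ref{sec:field} proves the $1/N$ bound for coherent stationary bumps of the neural field itself, with parameters independent of $N$.

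\section{Multilayer neural field with random heterogeneity}
\label{sec:model}

We start from the model of \cite{pk} with cosine kernels, Heaviside firing rate $H$, and no noise. The synaptic input $u_j(x,t)$ in layer $j=1,\dots,N$ is $2\pi$-periodic in $x$ and obeys
\begin{align}
\partial_t u_j=-u_j&+\int_{-\pi}^{\pi}\big[(1+\ve h_j(y))\cos(x-y)+\nu\sin(x-y)\big]H(u_j(y,t)-\theta)\,dy \notag\\
&+\sum_{k\ne j}\bar w_{jk}\int_{-\pi}^{\pi}\big[1+\cos(x-y)+\nu\sin(x-y)\big]H(u_k(y,t)-\theta)\,dy. \label{field}
\end{align}
Here $h_j$ is the heterogeneity, $\bar w_{jk}\ge0$ the interlaminar coupling, and $\nu$ the velocity input. Fourier modes above the first decay exponentially, so we consider solutions $u_j=c_j+r_j\cos(x-\Delta_j)$ with $r_j>0$. The bump in layer $j$ has position $\Delta_j\in\R$ and half-width $a_j$, where $c_j+r_j\cos a_j=\theta$. With $d_{jk}=\Delta_k-\Delta_j$, Eq.~\eqref{field} becomes exactly
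\begin{subequations}\label{modes}
\begin{align}
\dot c_j&=-c_j+2\sum_{k\ne j}\bar w_{jk}a_k,\\
\dot r_j&=-r_j+2\sin a_j+\ve\!\int_{-a_j}^{a_j}\!h_j(\Delta_j+s)\cos s\,ds+2\sum_{k\ne j}\bar w_{jk}\sin a_k\,(\cos d_{jk}-\nu\sin d_{jk}),\\
r_j\dot\Delta_j&=2\nu\sin a_j+\ve\!\int_{-a_j}^{a_j}\!h_j(\Delta_j+s)\sin s\,ds+2\sum_{k\ne j}\bar w_{jk}\sin a_k\,(\sin d_{jk}+\nu\cos d_{jk}). \label{modesc}
\end{align}
\end{subequations}

For weak coupling and weak, fine-grained heterogeneity, the rescaled positions obey the \emph{phase model}
\begin{equation}\label{phase}
\dot\phi_j=v+q_j(\phi_j)+(L\phi)_j,\qquad (L\phi)_j=\sum_{k\ne j}K_{jk}(\phi_k-\phi_j).
\end{equation}
Reductions with one position per layer go back to \cite{k13,bk}; Proposition \ref{prop:red} gives the version we need.

An \emph{architecture} is a nonrandom array $K_{jk}\ge0$ for which $0$ is a simple eigenvalue of $L$. This corresponds to the case of a single marginal mode in \cite{pk}. We place no bound on the strengths $K_{jk}$. There is a unique probability vector $p$ with $p^TL=0$, and the range of $L$ is $p^\perp$. The architecture is \emph{reversible} if it satisfies detailed balance, $p_jK_{jk}=p_kK_{kj}$. Symmetric networks, two-layer networks, and the exploding stars of \cite{pk} are reversible. The analogue of the reduction in \cite{pk} is the scalar equation $\dot\phi=v+\sum_jp_jq_j(\phi)$.

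Throughout Sections \ref{sec:model}--\ref{sec:loop} we make the following assumption.

\medskip
\noindent\textbf{Assumption (A).} \emph{The $q_j$ are independent copies of a random $2\pi$-periodic $C^1$ function $q$ with $\int_0^{2\pi}q=0$ and $|q'|\le\sigma$, where $\sigma$ is a constant. The law of $q$ is invariant under translations, and $\Psi(s):=\E(q(s)-q(0))^2>0$ for $0<s<2\pi$.}
\medskip

The last condition says that $2\pi$ is the true period. The basic example is $q_j(\phi)=\sigma\sin(\phi-\vartheta_j)$ with independent uniform phases $\vartheta_j$. Write $\osc q=\max q-\min q$. Then $|q|\le\osc q\le\pi\sigma$, and $\E q(s)=\E q'(s)=0$ for every $s$.

\begin{lemma}\label{lem:basic}
For every architecture and every realization of the $q_j$, the following hold.
\begin{enumerate}
\item[(a)] There is a speed $V(v)$ such that $\phi_j(t)-V(v)t$ is bounded on $t\ge0$ for every solution of Eq.~\eqref{phase} and every $j$. The function $V$ is continuous and nondecreasing, and $|V(v)-v|\le\pi\sigma$.
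\item[(b)] If all components of the right side of Eq.~\eqref{phase} are $\le0$ (respectively $\ge0$) at some point, then $V(v)\le0$ (respectively $\ge0$). Moreover $V(v)=0$ if and only if there is an equilibrium.
\item[(c)] If the architecture is reversible, then $V(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $L$ have negative real part. Hence there is $C_L$ such that
\begin{equation}\label{spread}
\dot\phi=L\phi+v\one+f(t),\quad \phi(0)=0,\quad |f_j|\le F\quad\Longrightarrow\quad|\phi_j-\phi_k|\le C_LF.
\end{equation}
Equation \eqref{phase} is cooperative, so it obeys the comparison principle \cite{smith}. It is also invariant under adding $2\pi\one$. Let $\phi^+$ and $\phi^-$ be the largest and smallest components of the solution started at $0$. Then $\phi^++2\pi$ is subadditive in $t$ and $\phi^--2\pi$ is superadditive. Fekete's lemma and Eq.~\eqref{spread} give a number $V$ with $|\phi_j(t)-Vt|\le2\pi+C_L\pi\sigma$. Thus $V$ is a uniform limit of continuous nondecreasing functions of $v$. Every other solution lies between two translates of this one. The identity $p\cdot\dot\phi=v+\sum_jp_jq_j(\phi_j)$ completes (a).

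The first part of (b) is comparison with a constant, and it shows that an equilibrium forces $V=0$. Conversely, if $V=0$, all solutions are bounded. Let $z_j=\limsup_{t\to\infty}\phi_j(t)$. For each $j$ there are times tending to infinity along which $\phi_j\to z_j$ and $\dot\phi_j\to0$. It follows that the right side of Eq.~\eqref{phase} is nonnegative at $z$. The solution started at $z$ is therefore nondecreasing and bounded, and it converges to an equilibrium.

For (c), the function $\frac14\sum_{j\ne k}p_jK_{jk}(\phi_k-\phi_j)^2-\sum_jp_j\int_0^{\phi_j}q_j$ is bounded below. At $v=0$ its time derivative is $-\sum_jp_j\dot\phi_j^2$. Hence $p\cdot\phi(t)=O(\sqrt t)$.
\end{proof}

The next statement, proved in Appendix \ref{app}, identifies $V$ with the speed of bumps in the field.

\begin{proposition}\label{prop:red}
Let $\theta=\sin2a$ with $\pi/4<a<\pi/2$. Fix an architecture and numbers $v_0,\eta>0$. There are an integer $n\ge1$ and $\ve_0>0$ such that the following holds for $0<\ve<\ve_0$, $|v|\le v_0$, and every realization of the $q_j$. If
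\[
h_j(y)=q_j'(ny),\qquad \bar w_{jk}=\ve K_{jk},\qquad \nu=\ve v/n,\qquad u_j(x,0)=2\sin a\cos x,
\]
then every limit point of $n\Delta_j(t)/(\ve t)$ as $t\to\infty$ lies in $[V(v-\eta),V(v+\eta)]$.
\end{proposition}

By Lemma \ref{lem:basic}, the dead zone $I=\{v:V(v)=0\}$ is a nonempty interval $[v_-,v_+]$. We denote its width by $W$. A narrow dead zone does not by itself make a good integrator, so we also use a stronger measure. For $0<\delta<1$, the \emph{resolution} is
\[
R_\delta=\inf\big\{r>0:\ \text{there is $b$ with }|V(b+u)-u|\le\delta|u|\text{ for all }|u|\ge r\big\}.
\]
Thus, with a tonic input $b$, every velocity $u$ faster than $R_\delta$ is integrated with relative error at most $\delta$. The offset $b$ may depend on the realization. Since $I\subset[b-r,b+r]$, we have $R_\delta\ge W/2$.

\begin{theorem}\label{thm:main}
Consider Eq.~\eqref{phase} under Assumption (A), and fix $0<\delta<1$. There are constants $c,C>0$, depending only on $\delta$, $\sigma$, and the law of $q$, such that for all $N\ge2$,
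\[
\frac c{\sqrt N}\le\inf_{\text{reversible architectures}}\E R_\delta\le\frac C{\sqrt N},
\qquad
\frac cN\le\inf_{\text{all architectures}}\E R_\delta\le\frac CN .
\]
The order $1/N$ is attained by a directed loop with any fixed coupling $K>6\sigma/\delta^2$.
\end{theorem}

The lower bounds follow from Theorem \ref{thm:lower}. The upper bounds follow from the all-to-all example in Section \ref{sec:specific} and from Theorem \ref{thm:integrate}.

\section{Pinning in an arbitrary architecture}
\label{sec:general}

A general architecture may have very many equilibria, and perturbation theory need not describe any of them. We avoid locating them by comparing the ends of the dead zone with those of a linear model.

\subsection{Lower bounds on the dead zone}

For bounded continuous functions $f=(f_1,\dots,f_N)$, define
\[
\Lambda(f)=\sup_{\phi\in\R^N}\min_j\big[-f_j(\phi_j)-(L\phi)_j\big].
\]
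If $v<\Lambda(q_1,\dots,q_N)$, the right side of Eq.~\eqref{phase} is negative at some point. Lemma \ref{lem:basic}(b) then gives $v\le v_+$. Hence $v_+\ge\Lambda(q_1,\dots,q_N)$.

\begin{lemma}[Freezing a layer]\label{lem:freeze}
Let $f_1,\dots,f_N$ be independent, and suppose the law of $f_i(s)$ does not depend on $s$. Replacing the function $f_i$ by the constant $f_i(0)$ cannot increase $\PP(\Lambda>t)$, for any $t$.
\end{lemma}

\begin{proof}
Condition on the $f_k$ with $k\ne i$. Let $\Gamma$ be the set of $\phi$ with $f_k(\phi_k)<-t-(L\phi)_k$ for all $k\ne i$. The event $\Lambda>t$ says that $f_i(\phi_i)<-t-(L\phi)_i$ for some $\phi\in\Gamma$. If $\Gamma$ is empty, the event is impossible both before and after the replacement. Otherwise its conditional probability is at least
\[
\sup_{\phi\in\Gamma}\PP\big(f_i(0)<-t-(L\phi)_i\big)=\PP\Big(f_i(0)<\sup_{\phi\in\Gamma}\big[-t-(L\phi)_i\big]\Big).
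\]
The right side is the conditional probability of $\Lambda>t$ after the replacement.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m_k=\E q(0)^k$ and $c_q=(m_2^3/3m_4)^{1/2}$.
\begin{enumerate}
\item[(a)] Every architecture satisfies $\E W\ge(\E\osc q)\max_jp_j\ge(\E\osc q)/N$.
\item[(b)] Every reversible architecture satisfies $\E W\ge c_q\|p\|_2\ge c_q/\sqrt N$.
\item[(c)] Every architecture satisfies $\E|v_+|\ge c_q/(2\sqrt N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $f_k$ is constant for each $k\ne i$. Then
\begin{equation}\label{larkin}
\Lambda(f)=p_i\sup(-f_i)-\sum_{k\ne i}p_kf_k .
\end{equation}
Indeed, a minimum over $j$ is at most the $p$-average, which gives the upper bound. For the lower bound, fix $s$ and set $g_j=f_j(s)$. We can solve $L\phi=(p\cdot g)\one-g$ and add a constant to $\phi$ so that $\phi_i=s$. Every term in the minimum then equals $-p\cdot g$.

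Freeze all layers except $i$, one at a time. Lemma \ref{lem:freeze} and Eq.~\eqref{larkin} give $\E v_+\ge p_i\,\E\max(-q)$. The reflected functions $-q_j(-\,\cdot)$ satisfy Assumption (A) and have dead zone $-I$. Hence also $\E(-v_-)\ge p_i\,\E\max q$. Adding the two bounds proves (a).

Now freeze every layer, and put $S=\sum_jp_jq_j(0)$. Then $v_+$ stochastically dominates $-S$, and by reflection $-v_-$ dominates $S$. Since $\E S=0$,
\[
\E\max(v_+,0)\ge\tfrac12\E|S|,\qquad\E\max(-v_-,0)\ge\tfrac12\E|S|.
\]
We have $\E S^2=m_2\|p\|_2^2$ and $\E S^4\le3m_4\|p\|_2^4$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge c_q\|p\|_2$. This proves (c). In the reversible case $v_-\le0\le v_+$ by Lemma \ref{lem:basic}(c), and (b) follows.
\end{proof}

For sinusoidal heterogeneity, the bounds in (a) and (b) are $2\sigma/N$ and $\sigma/(3\sqrt N)$. Part (c) explains the offset in the definition of $R_\delta$. Every network ignores some input of mean size at least of order $N^{-1/2}$. Detailed balance forces it to ignore every input between that one and zero as well. Without detailed balance, the same error can be a mere displacement of the dead zone.

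\subsection{Upper bounds for specific architectures}
\label{sec:specific}

The bound in Theorem \ref{thm:lower}(a) has a counterpart when clamping one layer determines the state of all the others.

\begin{theorem}\label{thm:gate}
Let $A$ be the matrix $-L$ with row and column $i$ deleted. If every eigenvalue of $A$ has real part greater than $\sigma$, then
\[
p_i\,\E\osc q\le\E W\le p_i\Big(\E\osc q+2\pi\sum_{k\ne i}K_{ik}\Big).
\]
\end{theorem}

\begin{proof}
Only the upper bound remains. Set $\phi_i=x$. The equilibrium equations of the other layers read
\[
AX-q(X)=v\one+x\kappa,\qquad q(X)_k=q_k(X_k),\quad\kappa_k=K_{ki}.
\]
A solution exists by Brouwer's theorem. For every diagonal $D$ with entries at most $\sigma$, the matrix $A-D$ is a nonsingular M-matrix, so its inverse is nonnegative \cite{bp}. By the mean value theorem, the solution $X(x,v)$ is therefore unique, and it is continuous and nondecreasing in $x$. Since $A\one=\kappa$, we have $X(x+2\pi,v)=X(x,v)+2\pi\one$. The force on the clamped layer,
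\[
\Phi_v(x)=v+q_i(x)+\sum_{k\ne i}K_{ik}\big(X_k(x,v)-x\big),
\]
is thus periodic, with $\osc\Phi_v\le\osc q_i+2\pi\sum_{k\ne i}K_{ik}$. Also $v\in I$ if and only if $\Phi_v$ has a zero.

Let $\tau=A^{-1}\one$, extended by $\tau_i=0$. Then $(L\tau)_k=-1$ for $k\ne i$, and $p^TL\tau=0$ gives $p_i(1+\sum_{k\ne i}K_{ik}\tau_k)=1$. The vector $X-v\tau$ solves the clamped equations at input $0$ with $q_k$ replaced by $q_k(\cdot+v\tau_k)$. This replacement preserves the law of the heterogeneities. Hence $\Phi_v$ has the same law as $\Phi_0+v/p_i$, and
\[
\E W=\int_\R\PP\big(\min\Phi_0\le-v/p_i\le\max\Phi_0\big)\,dv=p_i\,\E\osc\Phi_0. \qedhere
\]
\end{proof}

\emph{Biased ring.} Let $N\ge3$ layers form a ring, with coupling $K$ in one direction and $K'<K$ in the other. Then $p_j=1/N$, and $A$ has eigenvalues $K+K'-2\sqrt{KK'}\cos(m\pi/N)$ for $1\le m<N$. So $\E W$ has exact order $1/N$ whenever $\sigma<(\sqrt K-\sqrt{K'})^2$. Any directional bias suffices if the heterogeneity is weak enough, and the required weakness does not depend on $N$.

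\emph{All-to-all network.} Let $K_{jk}=K/N$ with $K=\sigma\sqrt N$, and let bars denote averages over layers. The solution started at $0$ satisfies $|\phi_j-\bar\phi|\le2\pi\sigma/K$. Hence $|V(v)-v|\le\max|\bar q|+2\pi\sigma^2/K$ for all $v$. Moreover $\E\max|\bar q|\le\int_0^{2\pi}\E|\bar q\,'|\le2\pi\sigma/\sqrt N$. Therefore $\E R_\delta\le4\pi\sigma/(\delta\sqrt N)$, which is the reversible upper bound in Theorem \ref{thm:main}.

\section{Velocity integration in a directed loop}
\label{sec:loop}

We now study the directed loop in detail. Numbering the layers against the direction of signaling, we write it as
\begin{equation}\label{loop}
\dot\phi_j=v+q_j(\phi_j)+K(\phi_{j+1}-\phi_j),\qquad\phi_{N+1}=\phi_1 .
\end{equation}
Unless stated otherwise $K>\sigma$. The natural unit of velocity is
\[
\omega=2\pi K/N .
\]

\subsection{The winding number of stationary profiles}

The maps $f_j^v(x)=x-(v+q_j(x))/K$ are increasing diffeomorphisms that commute with translation by $2\pi$. Put
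\[
X_0^v(x)=x,\qquad X_j^v=f_j^v\circ X_{j-1}^v,\qquad G_v(x)=x-X_N^v(x).
\]
Equilibria of Eq.~\eqref{loop} are the vectors $\phi_j=X_{j-1}^v(x)$ with $G_v(x)=0$. The function $G_v$ is $2\pi$-periodic in $x$ and strictly increasing in $v$, and $\osc G_v\le2\pi$.

Define the \emph{winding number} $M(v)$ so that $-2\pi M(v)$ is the translation number of $X_N^v$. By Poincar\'e's theory of circle homeomorphisms, the $k$th iterate of $X_N^v$ moves each point by $-2\pi kM(v)+O(1)$, uniformly in $k\in\Z$. Also $M$ is nondecreasing, it vanishes exactly when $G_v$ has a zero, that is on $I$, and
\begin{equation}\label{MG}
|2\pi M(v)-G_v(0)|\le2\pi .
\end{equation}

\begin{lemma}\label{lem:tilt}
For each $s\in\R$, the random function $(v,x)\mapsto G_{v+s}(x)$ has the same law as $(v,x)\mapsto G_v(x)+Ns/K$. In particular, $M(\cdot+\omega)$ has the same law as $M(\cdot)+1$.
\end{lemma}

\begin{proof}
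The sequence $X_j^{v+s}(x)+js/K$ obeys the recursion at input $v$, with $q_j$ replaced by $q_j(\cdot-(j-1)s/K)$. This replacement preserves the law and does not depend on $v$ or $x$.
\end{proof}

\subsection{Speed of the bumps}

When $M(v)\ne0$, a stationary profile cannot close up around the loop. One may picture the mismatch as $M(v)$ phase steps, each of size $2\pi$, that circulate at about $K$ layers per unit time. This suggests $V\approx\omega M$. The next lemma proves it for every realization and every input, however close to the dead zone.

\begin{lemma}\label{lem:speed}
If $\gamma:=\sqrt{6\sigma/K}<1$, then $|V(v)-\omega M(v)|\le\gamma\,\omega|M(v)|$ for all $v$.
\end{lemma}

\begin{proof}
If $M(v)=0$, there is an equilibrium and $V(v)=0$. Suppose $\rho:=2\pi M(v)/N>0$. Extend $q_j$ and a solution $\phi_j(t)$ to $j\in\Z$ with period $N$. Choose a sequence with $e_{j+1}=f_j^v(e_j)$ for all $j\in\Z$. It is a stationary solution of the extended system, and $e_j=-\rho j+O(1)$. The difference $z_j=\phi_j-e_j$ therefore satisfies
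\begin{equation}\label{zlin}
z_j(t)=Vt+\rho j+O(1),\qquad \dot z_j=K(z_{j+1}-z_j)+c_j(t)z_j,\quad|c_j|\le\sigma,
\end{equation}
where the $O(1)$ term is uniform in $j\in\Z$ and $t\ge0$. Iterating the variation of constants formula gives
\[
z_j(t)=\sum_{k\ge0}e^{-Kt}\frac{(Kt)^k}{k!}\,w_{jk}(t)\,z_{j+k}(0),\qquad e^{-\sigma t}\le w_{jk}(t)\le e^{\sigma t}.
\]
The remainder in the iteration tends to zero because $z_j$ grows only linearly in $j$.

Take $\gamma<g<g'<1$ and $j=-\lfloor(1+g')Kt\rfloor$. For large $t$ we have $z_{j+k}(0)\le-1$ whenever $|k-Kt|<gKt$. These terms contribute at most $-\frac12e^{-\sigma t}$. By Chernoff's bound, the remaining $k$ have Poisson mass at most $2e^{-g^2Kt/3}$. Since $|z_{j+k}(0)|=O(t+k)$, H\"older's inequality bounds their contribution by $\exp(\sigma t-g^2Kt/3+o(t))$. This is $o(e^{-\sigma t})$, because $g^2K>6\sigma$. Thus $z_j(t)<0$ for large $t$, and Eq.~\eqref{zlin} yields $V\le(1+g')K\rho$.

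With $j=-\lfloor(1-g')Kt\rfloor$, the same estimate gives $z_j(t)>0$, so $V\ge(1-g')K\rho$. Let $g'\downarrow\gamma$ and note that $K\rho=\omega M$. If $\rho<0$, apply the argument to $-z$.
\end{proof}

\subsection{Fluctuations of the winding number and the resolution}

It remains to show that $\omega M(v)$ has slope close to one on all scales larger than $\omega$. The value $M(v)$ itself fluctuates by order $\sqrt N$. Its increments are far less noisy, because profiles at nearby inputs encounter nearly the same forces.

Fix $v$ and $\ell\ge0$. Put $v'=v+\omega\ell$ and $\mu=2\pi\ell/N$, and define
\[
D_j=X_j^v(0)-X_j^{v'}(0),\qquad
\tilde D_j=f_j^v\big(X_{j-1}^v(0)\big)-f_j^v\big(X_{j-1}^{v'}(0)\big).
\]
Then $D_0=0$, $D_j=\tilde D_j+\mu\ge0$, and $D_N=G_{v'}(0)-G_v(0)$. Given $q_1,\dots,q_{j-1}$, the variable $\tilde D_j$ has mean $D_{j-1}$ and variance $\Psi(D_{j-1})/K^2$. Furthermore, if $D_{j-1}$ lies in a cell $[2\pi k,2\pi(k+1)]$, then so does $\tilde D_j$, since $f_j^v$ is increasing and commutes with translation by $2\pi$. Consequently,
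\begin{equation}\label{affine}
\E g(\tilde D_j)=\E g(D_{j-1})\quad\text{for every continuous $g$ that is affine on each cell.}
\end{equation}

\begin{lemma}\label{lem:poisson}
For every $\lambda\in\R$, we have $\E\exp(\lambda D_N/2\pi)\le\exp\big(\ell(e^\lambda-1)\big)$.
\end{lemma}

\begin{proof}
Let $g$ be affine on each cell, with $g(2\pi k)=e^{\lambda k}$. By convexity $g(D)\ge e^{\lambda D/2\pi}$. On the $k$th cell,
\[
g'=e^{\lambda k}(e^\lambda-1)/2\pi\le g\,(e^\lambda-1)/2\pi,
\]
for either sign of $\lambda$. Hence $g(D+\mu)\le g(D)\exp(\ell(e^\lambda-1)/N)$. Combine this with Eq.~\eqref{affine} and iterate $N$ times.
\end{proof}

So the increments of $M$ have Poisson tail bounds, uniformly in $N$. We need to use them at the random location of the dead zone, and Lemma \ref{lem:tilt} makes this possible.

\begin{theorem}\label{thm:integrate}
Suppose $\gamma=\sqrt{6\sigma/K}<\delta<1$. There is a random variable $Y\ge0$ such that
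\begin{equation}\label{response}
|V(b+u)-u|\le\delta|u|+\omega Y\qquad\text{for every $b\in I$ and every $u\in\R$},
\end{equation}
and $\E Y\le C$. Moreover $\E R_\delta\le CK/N$. The constant $C$ depends only on $\delta-\gamma$.
\end{theorem}

\begin{proof}
Let $\eta=(\delta-\gamma)/2\le1/2$. For $i\in\Z$ put $Z_i=M(\omega i)$ and
\[
Y_i=\sup_{k\in\Z}\big(|Z_{i+k}-Z_i-k|-\eta|k|\big)\ge0 .
\]
Apply Lemma \ref{lem:poisson} with $\ell=|k|$ and $\lambda=\pm\eta/2$, using $e^\lambda-1-\lambda\le\lambda^2$. With Eq.~\eqref{MG}, this gives for $y\ge0$
\[
\PP\big(|Z_k-Z_0-k|>\eta|k|+2+y\big)\le2\exp\big(-\eta^2|k|/4-\eta y/2\big).
\]
Summing over $k$ shows that $\E Y_0^2$ is bounded in terms of $\eta$ alone.

Let $J=\lceil v_-/\omega\rceil$. It is the unique integer with $Z_{J-1}<0\le Z_J$. By Lemma \ref{lem:tilt}, the sequence $(Z_{i+k})_k$ has the law of $(Z_k+i)_k$. Therefore
\begin{align*}
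\E Y_J&=\sum_i\E\big[Y_i;\ Z_{i-1}<0\le Z_i\big]=\sum_i\E\big[Y_0;\ Z_{-1}<-i\le Z_0\big]\\
&\le\E\big[Y_0(Z_0-Z_{-1}+1)\big]\le\E\big[Y_0(Y_0+3)\big].
\end{align*}

Next, $0\le Z_J\le Z_J-Z_{J-1}\le Y_J+2$. For real $u$, the number $(v_-+u)/\omega$ lies between integers $J+k_-$ and $J+k_+$ with $|k_\pm-u/\omega|\le2$. Since $M$ is monotone,
\[
|\omega M(v_-+u)-u|\le\eta|u|+\omega Y',\qquad Y'=2Y_J+5 .
\]
Taking $u=W$ gives $W\le2\omega Y'$. Hence $|\omega M(b+u)-u|\le\eta|u|+4\omega Y'$ for every $b\in I$. Lemma \ref{lem:speed} now yields
\[
|V(b+u)-u|\le\gamma|u|+2\,|\omega M(b+u)-u|\le\delta|u|+8\omega Y',
\]
which is Eq.~\eqref{response}. Finally, use Eq.~\eqref{response} with $\delta-\eta$ in place of $\delta$. With the corresponding $Y$, it gives $R_\delta\le\omega Y/\eta$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. Note that the calibration needs no information about individual layers. Any tonic input that stops the drift at rest will do.

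\subsection{Limiting law of the dead zone and linear stability}

We can describe the dead zone exactly as $N\to\infty$. The heterogeneity disappears from the answer.

\begin{theorem}\label{thm:exp}
Fix $K>\sigma$ and the law of $q$. Then $\E W\le2\pi K/N$ for all $N\ge2$. As $N\to\infty$, the variable $NW/(2\pi K)$ converges in distribution to an exponential variable of mean one, and its mean tends to one.
\end{theorem}

\begin{proof}
Both $v$ and $v+\omega\ell$ belong to $I$ exactly when $\max G_v\ge0\ge\min G_{v+\omega\ell}$. Integrating the probability of this event over $v$ and using Lemma \ref{lem:tilt}, we obtain
\begin{equation}\label{stoploss}
\E(W/\omega-\ell)_+=\frac1{2\pi}\,\E\big(\max G_0-\min G_{\omega\ell}\big)_+,\qquad\ell\ge0 .
\end{equation}
The variable inside the expectation on the right is at most $\osc G_0\le2\pi$. This gives $\E W\le\omega$. We show that Eq.~\eqref{stoploss} tends to $e^{-\ell}$. That suffices, since the left side is convex in $\ell$ with right derivative $-\PP(W/\omega>\ell)$. We use one infinite sequence $q_1,q_2,\dots$ for all $N$, and take $v=0$ in the definition of $D_j$.

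\emph{Step 1: the return map approaches a step function.} For $x\in[0,2\pi]$, let $U_j^\ell(x)=X_j^{\omega\ell}(x)-X_j^{\omega\ell}(0)$. This is a martingale in $j$ with values in $[0,2\pi]$. Its increments have conditional variance $\Psi(U_{j-1}^\ell)/K^2$. The martingale $U^0_j(x)$ does not depend on $N$. It converges almost surely, and its limit is a zero of $\Psi$, hence $0$ or $2\pi$.

Any martingale in $[0,2\pi]$ satisfies $\E|U_N-U_m|\le2\,\E\dist(U_m,\{0,2\pi\})$ for $m\le N$. For fixed $m$, we have $U_m^\ell(x)\to U_m^0(x)$ as $N\to\infty$. Letting first $N$ and then $m$ tend to infinity shows that $\E|U_N^\ell(x)-U_N^0(x)|\to0$.

Now $G_{\omega\ell}(x)-G_{\omega\ell}(0)=x-U_N^\ell(x)$, and $U_N^\ell$ increases from $0$ to $2\pi$. By this monotonicity, the extrema of $x-U_N^\ell(x)$ differ from those on a finite grid by at most the mesh size. Taking fine grids gives
\[
\min_x\big(x-U_N^\ell(x)\big)-\min_x\big(x-U_N^0(x)\big)\to0\quad\text{in probability}.
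\]
It also gives $\osc G_0\to2\pi$, because the limit of $U_N^0$ jumps by $2\pi$ between two adjacent grid points. Thus $\max G_0-\min G_{\omega\ell}-(2\pi-D_N)\to0$ in probability. By bounded convergence, Eq.~\eqref{stoploss} equals $y_N+o(1)$, where
\[
y_j=\E g(D_j),\qquad g(D)=(1-D/2\pi)_+ .
\]

\emph{Step 2: a recursion for $y_j$.} The case $\ell=0$ is immediate, so let $\ell>0$ and $N>\ell$. Letting $\lambda\to-\infty$ in the proof of Lemma \ref{lem:poisson} gives $y_N\le e^{-\ell}$. For the lower bound fix $0<\eta<1$. Since $\tilde D_j<2\pi$ only if $D_{j-1}<2\pi$, Eq.~\eqref{affine} gives
\[
y_j\ge y_{j-1}-\frac\ell N\,\PP(D_{j-1}<2\pi)
\ge\Big(1-\frac\ell N\Big)y_{j-1}-\frac\ell N\Big(\eta+\PP(\eta\le D_{j-1}<2\pi)\Big).
\]
Hence $y_N\ge(1-\ell/N)^N-\ell\eta-\ell\,\E\mathcal N/N$, where $\mathcal N$ counts the $j<N$ with $\eta\le D_j<2\pi$. It remains to prove $\E\mathcal N=o(N)$.

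\emph{Step 3: the occupation time.} Let $T$ be the first $j$ with $2\pi-D_j\le\mu/2$, or $N$ if that is smaller. Then $T\ge1$. For $1\le j\le T$, the ratio
\[
\xi_j=\frac{2\pi-\tilde D_j}{2\pi-D_{j-1}}
\]
is a difference quotient of $f_j^0$, so $|\xi_j-1|\le\sigma/K<1$. Its conditional mean is one. Its conditional variance is $\Psi(D_{j-1})/(K^2(2\pi-D_{j-1})^2)$. This is at least a constant $8\kappa>0$ when $D_{j-1}\in[\eta,2\pi)$, because $\Psi(2\pi-s)/s^2\to\E q'(0)^2>0$ as $s\to0$. We have
\[
(1-\sigma/K)\,\mu/2\le2\pi-\tilde D_T\le2\pi\prod_{j=1}^T\xi_j .
\]
Take logarithms and expectations, using $\log(1+s)\le s-s^2/8$ for $|s|<1$. This yields
\[
\kappa\,\E\#\{j<T:D_j\ge\eta\}\le\log\frac{4\pi}{(1-\sigma/K)\mu}=O(\log N).
\]
If $T<N$, then $\tilde D_{T+1}\ge2\pi-\mu$, so $D_j\ge2\pi$ for all $j>T$. Thus $\E\mathcal N=O(\log N)$.
\end{proof}

In the scalar reduction, a narrow dead zone means weak attractors. For sinusoidal heterogeneity, for instance, no equilibrium of $\dot\phi=v+\sum_jp_jq_j(\phi)$ attracts at a rate greater than $W/2$. The loop escapes this form of the tradeoff in \cite{pk}.

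\begin{theorem}\label{thm:stable}
Let $K>\sigma$ and $\beta=\E(1-q'(0)/K)^{1/2}$, so that $\beta<1$. For all $v\in I$ outside a set of expected measure at most $\omega\beta^{N/2}$, Eq.~\eqref{loop} has an equilibrium all of whose eigenvalues have real part at most $-(K-\sigma)(1-\beta)$.
\end{theorem}

\begin{proof}
Jensen's inequality gives $\beta<1$. Consider the equilibrium $\phi$ associated with a zero $x$ of $G_v$, and write $X'=\partial_xX_N^v(x)=\prod_j(1-q_j'(\phi_j)/K)$. By the Perron--Frobenius theorem, the rightmost eigenvalue $-\lambda$ of the Jacobian is real and has a positive eigenvector $\psi$. The equations $(K-q_j'(\phi_j)-\lambda)\psi_j=K\psi_{j+1}$ give
\[
\prod_{j=1}^N\Big(1-\frac\lambda{K-q_j'(\phi_j)}\Big)=\frac1{X'},
\]
with all factors positive. If $X'\ge\beta^{-N}$, some factor is at most $\beta$, and so $\lambda\ge(K-\sigma)(1-\beta)$.

For $v\in I$, the periodic function $G_v$ has a zero at which $G_v'\le0$, that is, $X'\ge1$. So if $v$ is exceptional, $G_v$ has a zero in $B_v=\{x\in[0,2\pi]:1\le X'<\beta^{-N}\}$. By Lemma \ref{lem:tilt}, the expected measure of such $v$ is
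\[
\frac KN\,\E|G_0(B_0)|\le\frac KN\,\E\int_{B_0}X'\,dx\le\frac KN\,\beta^{-N/2}\int_0^{2\pi}\E\sqrt{X'}\,dx=\omega\beta^{N/2}.
\]
The last step uses that, for fixed $x$, the $N$ factors of $X'$ are independent copies of $1-q'(0)/K$.
\end{proof}

\emph{Weakly coupled loop.} Some condition on $K$ is necessary. Suppose $\PP(\max q'>K)>0$. Given $\phi_{j+1}=y$, write the largest and smallest equilibria of layer $j$ as $y+v/K+\zeta_j^\pm$. The laws of $\zeta_j^\pm$ do not depend on $y$ or $v$. Since $K\phi-q(\phi)$ fails to be monotone with positive probability, $\E\zeta^+>\E\zeta^-$. Start from the value $0$ upstream of layer $N$, and choose the smallest equilibrium for $j=N,\dots,1$. If $v<-K\E\zeta^-$, the law of large numbers gives $\phi_1<0$ with probability tending to one. The right side of Eq.~\eqref{loop} is then nonpositive, so $v\le v_+$. Likewise, $v>-K\E\zeta^+$ gives $v\ge v_-$. Hence $W\ge K\,\E(\zeta^+-\zeta^-)-o(1)$ in probability, and the dead zone does not close.

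\section{Directed loops in the full neural field}
\label{sec:field}

Proposition \ref{prop:red} transfers our bounds on $V$ to the field, with $n$ and $\ve$ depending on the architecture. We now show that the $1/N$ bound on pinning does not rely on that limit. Consider Eq.~\eqref{field} for a directed loop, now numbered along the direction of signaling. Thus $\bar w_{j,j-1}=\bar w>0$, layer $0$ is layer $N$, and all other couplings vanish. Assume that $a\in(0,\pi)$ satisfies
\begin{equation}\label{wide}
\theta=(1+\bar w)\sin2a+2\bar wa,\qquad(1+\bar w)\cos2a+\bar w<0 .
\end{equation}
The first condition says that the homogeneous network has a bump of half-width $a$ in every layer. The second says that this bump is stable to a common change of width.

Call a stationary solution of Eq.~\eqref{modes} \emph{$\alpha$-coherent} if $|a_j-a|\le\alpha$ and the positions can be represented by real numbers with $\Delta_0=\Delta_N$ and $|\Delta_j-\Delta_{j-1}|\le\alpha$ for $1\le j\le N$. Distant layers may be far apart. We exclude only states whose positions wind around the ring as one goes around the loop. A network cued to a common position has no such winding, and it cannot acquire any while adjacent bumps persist and remain close.

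\begin{theorem}\label{thm:field}
Assume Eq.~\eqref{wide}. Let the $h_j$ be independent copies of a continuous $2\pi$-periodic random function with $|h|\le1$ and translation invariant law. For every sufficiently small $\alpha>0$ there are $\nu_0,\ve_0>0$, independent of $N$, with the following property. For $0\le\ve\le\ve_0$ and $N\ge2$, the set $\mathcal P$ of inputs $\nu\in[-\nu_0,\nu_0]$ that admit an $\alpha$-coherent stationary solution is nonempty, and its Lebesgue measure satisfies
\[
\E|\mathcal P|\le\frac{16\pi\bar w}{(1+\bar w)N}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the map from one layer to the next.} With $d=\Delta_{j-1}-\Delta_j$, the stationary equations of layer $j$ reduce to
\begin{align*}
0&=2\nu\sin a_j+\ve\int_{-a_j}^{a_j}h_j(\Delta_j+s)\sin s\,ds+2\bar w\sin a_{j-1}(\sin d+\nu\cos d),\\
\theta&=2\bar wa_{j-1}+\cos a_j\Big[2\sin a_j+\ve\int_{-a_j}^{a_j}h_j(\Delta_j+s)\cos s\,ds+2\bar w\sin a_{j-1}(\cos d-\nu\sin d)\Big].
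\end{align*}
Substituting $y=\Delta_j+s$ shows that the integrals are bounded in $C^1$ as functions of $(\Delta_j,a_j)$, uniformly in $h_j$. Linearize at $\ve=\nu=d=0$ and $a_j=a_{j-1}=a$. The nonzero derivatives of the first right side are $2\bar w\sin a$ in $d$ and $2(1+\bar w)\sin a$ in $\nu$. Those of the second are
\[
B=2\bar w(1+\cos^2a)\ \text{ in }a_{j-1},\qquad -A=2\cos2a-2\bar w\sin^2a\ \text{ in }a_j .
\]
By Eq.~\eqref{wide}, $A>B>0$. Set $\chi=B/A$, $\eta=(1-\chi)/4$, and $K=\bar w/(1+\bar w)$.

Take $\alpha<1$ small, and then $\nu_0$ and $\ve_0$ small. For $|a_{j-1}-a|\le\alpha$, the implicit function theorem gives a solution
\begin{equation}\label{map}
\Delta_j=\Delta_{j-1}+P(\Delta_{j-1},a_{j-1},\nu;h_j),\qquad a_j=a+Q(\Delta_{j-1},a_{j-1},\nu;h_j),
\end{equation}
and there is no other with $|d|,|a_j-a|\le\alpha$. Each entry of the derivative of $(P,Q)$ in its first three arguments is within $\eta$ of the corresponding entry of
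\[
\begin{pmatrix}0&0&1/K\\0&\chi&0\end{pmatrix}.
\]
At $\nu=0$ we have $P=O(\ve)$, and $Q=O(\ve)$ if also $a_{j-1}=a$. By shrinking $\nu_0$ and then $\ve_0$, we ensure that $|P|,|Q|\le\alpha$ and that $\pm P>0$ at $\nu=\pm\nu_0$. Thus Eq.~\eqref{map} maps the strip $\R\times[a-\alpha,a+\alpha]$ into itself. The $\alpha$-coherent stationary solutions are its orbits with $(\Delta_N,a_N)=(\Delta_0,a_0)$.

Fix $\Delta_0=0$. The quantities $a_0-a_N$ and $\Delta_N$ have weakly opposite signs on the opposite faces $a_0=a\pm\alpha$ and $\nu=\pm\nu_0$, respectively. By the Poincar\'e--Miranda theorem they vanish simultaneously somewhere, so $\mathcal P$ is nonempty.

\emph{Step 2: comparison with one orbit.} Suppose two points of the strip differ by $(s,t)$ with $|t|\le s$. Their images differ by $(s',t')$ with $s'\ge(1-2\eta)s$ and $|t'|\le(\chi+2\eta)s=(1-2\eta)s$. So this ordering is preserved. Let $S(\nu)$ be the final position $\Delta_N$ of the orbit started at $(0,a)$. A closed orbit may be translated so that $\Delta_0\in[0,2\pi)$. It then lies between the orbits of $(-2\pi,a)$ and $(4\pi,a)$, which gives $S-2\pi\le\Delta_0\le S+4\pi$. Hence
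\[
\PP(\nu\in\mathcal P)\le\PP\big(|S(\nu)|\le4\pi\big).
\]

\emph{Step 3: a moving frame.} Fix $\nu$ and follow the orbit of $(0,a)$. The position $\Delta_{j-1}$ depends only on $h_1,\dots,h_{j-1}$. The functions $h_j(\cdot+\Delta_{j-1})$ are therefore again independent copies of $h$. Moreover $P$ and $Q$ depend on $(\Delta_{j-1},h_j)$ only through this translated function. Thus $S(\nu)$ has the same law as
\[
\hat S(\nu)=\sum_{j=1}^NP(0,\hat a_{j-1},\nu;h_j),\qquad \hat a_0=a,\quad\hat a_j=a+Q(0,\hat a_{j-1},\nu;h_j).
\]
Induction gives $|\partial_\nu\hat a_j|\le1$. So $\hat S'(\nu)\ge N(1/K-2\eta)\ge N/(2K)$ for every realization. By Fubini's theorem,
\[
\E|\mathcal P|\le\E\,\big|\{\nu\in[-\nu_0,\nu_0]:|\hat S(\nu)|\le4\pi\}\big|\le16\pi K/N. \qedhere
\]
\end{proof}

For this same network, the scalar reduction of \cite{pk} predicts a pinning interval of order $\ve N^{-1/2}$ whenever the first order pinning force is nonzero. That reduction concerns $\ve\to0$ at fixed $N$. Theorem \ref{thm:field} shows that its prediction fails once $N\gg\ve^{-2}$.

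\section{Discussion}

In the noise-free phase model, the best mean velocity resolution obtainable from $N$ independently heterogeneous layers has order $1/N$, and detailed balance degrades it to order $N^{-1/2}$. The two rates correspond to two norms of the influence vector $p$. Its maximum norm limits every architecture, while its Euclidean norm limits the reversible ones. A directed loop turns the averaged error of order $N^{-1/2}$ into a constant bias, which one tonic input can cancel. This gives a functional advantage to circulating connectivity between areas that is invisible in a reduction to a single position.

The results have several limits. They concern long-time speeds under constant input, and we have not estimated transients, which grow with the length of the loop. The lower bounds hold in expectation. At parameters independent of $N$, we have treated the full field only for coherent stationary bumps of the directed loop. The velocity estimate and the lower bounds reach the field through Proposition \ref{prop:red}. Finally, Theorem \ref{thm:stable} is a statement about eigenvalues of a nonnormal Jacobian. It does not bound the basin of attraction or the lifetime of a memory under noise. It would be interesting to determine how the effective diffusion of the calibrated loop scales with $N$.

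\appendix
\section{From the neural field to the phase model}
\label{app}

We prove Proposition \ref{prop:red}. We may assume $\eta\le1$. Constants may depend on $a$, $\sigma$, $v_0$, and the architecture, but not on $n$, $\ve$, or the realization.

At $\ve=0$, each pair $(c_j,r_j)$ in Eq.~\eqref{modes} obeys $\dot c_j=-c_j$ and $\dot r_j=-r_j+2\sin a_j$. The equilibrium $(0,2\sin a)$ has eigenvalues $-1$ and $\cot^2a-1<0$. The remaining terms in these two equations are $O(\ve)$, uniformly in the positions. Hence $c_j$, $r_j-2\sin a$, and $a_j-a$ are $O(\ve)$ for all $t\ge0$. Equation \eqref{modesc} becomes
\[
\dot\Delta_j=\frac{\ve v}n+\frac\ve{2\sin a}\int_{-a}^aq_j'(n\Delta_j+ns)\sin s\,ds+\ve\sum_{k\ne j}K_{jk}\sin(\Delta_k-\Delta_j)+O(\ve^2).
\]
Since $q_j$ has a bounded primitive, two integrations by parts give
\[
\frac n{2\sin a}\int_{-a}^aq_j'(\phi+ns)\sin s\,ds=\frac{q_j(\phi+na)+q_j(\phi-na)}2+O(1/n).
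\]
Put $\phi_j=n\Delta_j$ and measure time by $\ve t$. As long as all differences $|\phi_j-\phi_k|$ are at most $B:=C_L(\pi\sigma+1)+1$, the vector $\phi$ satisfies Eq.~\eqref{phase} up to an error bounded in each component by
\[
C\big(n\ve+1/n+\dist(na,2\pi\Z)+B^3/n^2\big).
\]
By Dirichlet's approximation theorem, there are arbitrarily large $n$ for which $\dist(na,2\pi\Z)$ is arbitrarily small. Choose such an $n$, and then $\ve_0$, so that the error is at most $\eta$. By Eq.~\eqref{spread} the differences are then at most $B-1$, so they never reach $B$ and the error bound holds for all time. The comparison principle places $\phi$ between the solutions of Eq.~\eqref{phase} with inputs $v-\eta$ and $v+\eta$. Lemma \ref{lem:basic}(a) completes the proof. \qed

\end{document}
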